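# MONTE CARLO ESTIMATORS WITHOUT RANDOM NUMBERS: FLOATING-POINT TRAJECTORIES OF ALMOST EVERY HYPERBOLIC ODE HAVE ASYMPTOTICALLY CORRECT STATISTICS UNLESS THEY RETRACE THEMSELVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an explicit Runge-Kutta method run in $b$-bit arithmetic with deterministic rounding, in the basin of a uniformly hyperbolic attractor. The time step lies between two fixed fractional powers of $2^{-b}$. For almost every smooth vector field, in the sense of prevalence, we prove that the time average along one computed trajectory approximates the physical measure with error at most $R(T)+b^{\log b}/T+o(1)$ as $b\to\infty$. Here $R(T)$ is the fraction of the run spent retracing its own recent path. The bound holds for every final time $T$ and every machine initial value in a compact subset of the basin. For initial values stored with a small fixed fraction of the $b$ bits, we show that $R(T)=0$ up to time $e^{b/\log b}$. Consequently, runs restarted from such values have asymptotically correct statistics for all time. We deduce a convergence result for Bayesian posteriors.

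**1. Introduction.** Probabilistic integrators for ordinary differential equations (ODEs) add a small random variable to each step of a classical scheme [7]. Abdulle and Garegnani [1] showed that Monte Carlo estimators drawn from them converge as the step $h$ vanishes, even with a single trajectory. Their constants grow exponentially with the final time $T$, so for a chaotic equation the bound is informative only when $T=\mathcal O(\log(1/h))$.

Beyond this time the natural target is an expectation under the physical, or Sinai-Ruelle-Bowen (SRB), measure $\mu$. Injected noise offers a way to justify long runs, because hyperbolic attractors are stochastically stable [13]. Most simulations, however, use one trajectory and no noise. They iterate a map on a finite set and eventually become periodic. We ask whether such a trajectory is a valid Monte Carlo sample. Shadowing cannot decide this, since the shadowing solution need not be typical for $\mu$.

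The question was discussed for expanding maps by Lanford [14] and is still being investigated [2, 4]. Góra and Boyarsky [8] obtained correct statistics for interval maps by assuming that the computed orbit visits a fixed fraction of all machine states. Observed cycles are far shorter [9]. Quantized linear maps have a rigorous statistical theory when the precision tends to infinity before the number of steps [16]. In the negative direction, Guihéneuf [10] showed that for Baire generic conservative $C^1$ diffeomorphisms and generic initial values, the computed statistics accumulate on all invariant measures.

We prove that for almost every smooth vector field, each of its hyperbolic attractors, and each continuous $\varphi$ with values in $[0,1]$, the time average $\hat Z$ satisfies

$$|\hat Z-\mu(\varphi)|\le R(T)+b^{\log b}/T+o(1),\qquad b\to\infty,$$

under the step restriction of Assumption 2.1. The bound is uniform in $T$ and in the machine initial value, over compact subsets of the basin. The retracing fraction $R(T)$ is read from the run and does not involve $\mu$. We also prove that this term can be removed, for all time, by occasionally rounding the state to fewer bits. To our knowledge, these are the first guarantees for the statistics of deterministically rounded trajectories of typical hyperbolic flows at arbitrarily large times.

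The proof draws its randomness from the vector field. Each time a trajectory enters an unvisited region, it meets an independent small perturbation and then misbehaves with probability at most $e^{-cb}$. There are only $e^{Cb}$ machine states, so no trajectory misbehaves more than a bounded number of times in a long window. The main difficulty lies with trajectories that stop entering new regions. We show that they must retrace themselves almost to the accuracy of the solver.

Three ingredients are borrowed. Perturbation along orbits, combined with a union bound over a grid, was used by Kaloshin and Hunt [12] to count periodic points. The comparison of parameter and phase derivatives is classical in parameter exclusion [3]. The passage from pressure to large deviations follows [6, 18].

Section 2 gives the setting and the results we quote. Section 3 proves the error bound and Section 4 treats retracing. Section 5 gives an application to Bayesian inference.

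**2. Floating-point integration of chaotic ODEs.** Let $\mathcal X$ be the space of smooth fields $f\colon\mathbb R^d\to\mathbb R^d$ that are bounded together with each derivative, and let $\|f\|_r$ be the $C^r$ norm. We write $\Phi_t$ for the flow of

$$u'=f(u).\tag{1}$$

Let $X_b$ be the set of vectors with entries $p2^e$, where $p,e$ are integers, $|p|<2^b$ and $|e|\le2^b$. Thus $\#X_b\le e^{Cb}$.

*Assumption 2.1.* The iteration $U_{k+1}=F^f_b(U_k)$ on $X_b$ is a fixed explicit Runge-Kutta method of order $q\ge1$. The exact result of each arithmetic operation and each evaluation of $f$ is rounded by a fixed rule (to nearest, up, down or towards zero). The step $h=h(b)$ is prescribed and satisfies $2^{-(1-\kappa)b}\le h\le2^{-\kappa b}$ for a fixed $\kappa>0$.

Besides the size of $X_b$, we use only two properties, for bounded $x$ and $\|f\|_{q+1}\le L$. The first is *accuracy*:

$$|F_b^f(x)-\Phi_h(x)|\le Ch\eta,\qquad \eta:=h^q+2^{-b}/h.$$

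Note that $2^{-b}\le\eta\le2^{1-\kappa b}$. The second is *locality*: $F_b^f(x)$ is a Borel function of $f$ that depends only on its values within distance $Ch$ of $x$.

Set $t_k=kh$ and $U(t)=\Phi_{t-t_k}(U_k)$ for $t_k\le t<t_{k+1}$. For bounded trajectories and $L\ge1$, summing the propagated jumps gives

$$|U(t+s)-\Phi_s(U(t))|\le C\eta e^{L|s|},\qquad t,\ t+s\ge0.\tag{2}$$

The estimator and the two time scales of this work are

$$\hat Z=N^{-1}\sum_{k<N}\varphi(U_k),\quad T=Nh,\qquad T_b=b^{\log b},\qquad H_b=e^{b/\log b}.$$

We call $t$ a *return time* if

$$|U(t)-U(s)|\le b\eta\quad\text{for some }s\ge0\text{ with }1\le t-s\le T_b.$$

We denote by $R(T)$ the fraction of $[0,T]$ occupied by return times.

*Assumption 2.2.* The set $\Lambda$ is a hyperbolic attractor. That is, it is compact and invariant, contains a dense forward orbit and no equilibrium, and attracts a neighborhood of itself uniformly. Over $\Lambda$ there is a continuous invariant splitting $\mathbb R^d=E^u\oplus E^c\oplus E^s$, where $E^c=\mathbb Rf$, $E^u\ne\{0\}$ is uniformly expanded and $E^s$ is uniformly contracted.

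The *basin* of $\Lambda$ is the set of points whose trajectories converge to $\Lambda$. We write $\operatorname{Ent}(\nu)$ for the entropy of $\Phi_1$ with respect to an invariant probability measure $\nu$ on $\Lambda$. It is upper semicontinuous in $\nu$ [5, 15].

THEOREM 2.3 (Bowen and Ruelle [6]). *Under Assumption 2.2,*

$$\operatorname{Ent}(\nu)\le\int\log|\det(D\Phi_1|_{E^u})|\,d\nu,$$

*with equality for exactly one measure $\mu$. Time averages of continuous functions converge to their $\mu$-expectations for Lebesgue almost every initial value in the basin.*

We now specify the meaning of "almost every $f$". For $b\ge16$ put

$$m=\lceil\log\log b\rceil,\qquad \ell=e^{-b/m},\qquad A=e^{-b/\sqrt m}.$$

Both $\ell$ and $A$ are $e^{-o(b)}$, and $A$ is eventually smaller than any fixed power of $\ell$. Let $\zeta\colon\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$. Let $(g_k)\subset\mathcal X$ be dense for locally uniform convergence, and choose $a_k>0$ with $\sum_k a_k\|g_k\|_k<\infty$. Define

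$$\omega=\sum_{b\ge b_1}\omega_b,\qquad \omega_b(u)=A\sum_y z_{b,y}\,\zeta\Big(\frac{u-y}{\ell}\Big)+A\sum_k a_kz'_{b,k}\,g_k(u).\tag{3}$$

Here $y$ ranges over the points of $\frac{\ell}{10d}\mathbb Z^d$ with $|y|\le b$. All coefficients are independent, with $z_{b,y}$ uniform on $[-1,1]^d$ and $z'_{b,k}$ uniform on $[-1,1]$.

Since $\|\omega_b\|_r\le C_rA\ell^{-r}$, the law of $\omega$ has compact support in $\mathcal X$, and $\omega$ is arbitrarily small when $b_1$ is large. A Borel set $\mathcal B\subset\mathcal X$ is *negligible* if $\mathbb P(f_0+\omega\in\mathcal B)=0$ for every $f_0\in\mathcal X$. A property holds for *almost every* $f$ if it holds outside a negligible set. It is then prevalent in the sense of [11]. The field is chosen once, and the computation is deterministic.

**3. Convergence of Monte Carlo estimators.** We first work near a field $f_*$ with flow $\Phi^*$, hyperbolic attractor $\Lambda$ and SRB measure $\mu$. Fix an integer $L>\|f_*\|_{q+1}+1$ and a compact subset $K$ of the basin containing $\Lambda$ in its interior. Fix also a continuous $\varphi\colon\mathbb R^d\to[0,1]$, a number $a>\mu(\varphi)$, and $\delta\in(0,1]$. Let

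$$\mathcal N=\{f\in\mathcal X:\ \|f\|_{q+1}<L,\ \ |f-f_*|+|Df-Df_*|<\sigma\text{ on }\{|u|\le1/\sigma\}\},$$

and define $\mathcal N'$ in the same way with $L-1$ and $\sigma/2$.

We choose constants in the order (i)–(v) below, and take $\sigma$ sufficiently small last. Throughout, $b$ is large, and estimates are uniform over $f\in\mathcal N$ and $U_0\in K\cap X_b$.

(i) Let $C_0=\max_\Lambda|f_*|/\min_\Lambda|f_*|$. Choose $\tau\ge1$ so that $D(x)=D\Phi^*_\tau(x)$ expands $E^u$ by at least $10C_0$ and has norm at most $1/10$ on $E^s$. Its norm on $E^c$ is at most $C_0$. At a point of $\Lambda$ we write $w=w^u+w^c+w^s$ and $\|w\|=\max(|w^u|,|w^c|,|w^s|)$. Put

$$J(x)=|\det(D(x)|_{E^u})|,\qquad\psi(x)=\int_0^\tau(\varphi(\Phi_s^*x)-a)\,ds.$$

(ii) By the variational principle [17], the topological pressure of $-\log J+\beta\psi$ for $\Phi^*_\tau|_\Lambda$ is

$$P(\beta)=\max_\nu\big(\tau\operatorname{Ent}(\nu)-\nu(\log J)+\beta\nu(\psi)\big).$$

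It suffices to take flow-invariant $\nu$, by averaging over $[0,\tau]$. Theorem 2.3 gives $P(0)=0$.

Moreover, $P(\beta)<0$ for small $\beta>0$. Otherwise the maximizers along some sequence $\beta\downarrow0$ would satisfy $\nu(\psi)\ge0$ and, by upper semicontinuity, converge to $\mu$, although $\mu(\psi)<0$. Fix such a $\beta$, and $\gamma>0$ with $P(\beta)<-3\gamma$ and $3\gamma\le\delta\log2$.

(iii) Choose $\alpha\in(0,1/4)$, small in terms of $f_*,L,\tau$, with $(1-2\alpha)^{-d}\le e^\gamma$. By uniform continuity, every sufficiently small $\rho>0$ has the following property. Let $x,x'\in\Lambda$ satisfy $|x'-\Phi^*_\tau x|\le20\rho$. Let $B$ be the propagator over $[0,\tau]$ of $w'=G(s)w$, where $G(s)$ is an average of $Df$ over points within $10\rho$ of $\Phi_s^*x$. Then

$$|(Bw)^\bullet-D(x)w^\bullet|\le\alpha\|w\|,\qquad\bullet=u,c,s,\tag{4}$$

with $w$ decomposed at $x$ and $Bw$ at $x'$. We also require $\beta\tau|\varphi(u)-\varphi(x)|\le\gamma$ whenever $x\in\Lambda$ and $|u-x|\le3\rho$.

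(iv) Let $\mathcal E\subset\Lambda$ be a maximal $\rho$-separated set for the distance $\max_{0\le s\le n_0\tau}|\Phi^*_sx-\Phi^*_sx'|$. By the definition of pressure, we can fix the integer $n_0$ so large that

$$\sum_{x\in\mathcal E}\prod_{j<n_0}J(\Phi^*_{j\tau}x)^{-1}\le e^{\gamma n_0},\qquad\sum_{x\in\mathcal E}\prod_{j<n_0}(J^{-1}e^{\beta\psi})(\Phi^*_{j\tau}x)\le e^{-3\gamma n_0}.\tag{5}$$

(v) Choose $\rho_0<\rho/2$ so that the $\rho_0$-neighborhood of $\Lambda$ lies in $K$ and

$$|\Phi_su-\Phi_s^*x|\le\rho\quad\text{if }x\in\Lambda,\ |u-x|\le2\rho_0,\ 0\le s\le n_0\tau.\tag{6}$$

Choose $t_*\ge1$ so that $\Phi_t^*(K)$ is within $\rho_0/2$ of $\Lambda$ for $t\ge t_*$. Computed trajectories from $K$ are then within $\rho_0$ of $\Lambda$ on $[t_*,3t_*]$, and by iteration for all $t\ge t_*$.

Since $\Lambda$ contains no equilibrium, there is also $\tau_0>0$, depending only on $f_*$ and $L$, such that

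$$|f(\Phi_su)-f_*(u)|\le|f_*(u)|/100\quad\text{if }|s|\le2\tau_0,\ \operatorname{dist}(u,\Lambda)\le2\rho_0.\tag{7}$$

We now cut the trajectory into epochs. Let $n$ be the largest multiple of $n_0$ with $n\tau\le\kappa b/(10L)$, and put $S=n\tau$. Then $\eta e^{3LS}$ is exponentially small in $b$. By (2), the computed trajectory follows an exact one on any interval of length $3S$.

A grid time $t_k$ is *fresh* if

$$|U_k-U_j|\ge\ell^{1/2}\quad\text{for all }t_j\le t_k-\tau_0.$$

Set $s_0=t_*$, and let $s_{i+1}$ be the first fresh time after $s_i+S$, possibly infinite. *Epoch $i$* is the interval $[s_i,s_i+S]$. The *core* is the union of $[0,t_*]$ and all epochs. Epoch $i$ is

- *bad* if $\int_{s_i}^{s_i+S}(\varphi(U(t))-a)\,dt>0$ or $s_{i+1}>s_i+(1+\delta)S$;
- *captured* if $U(t)$ is within $\ell^{1/4}$ of $\{U_j:t_j\le s_i+S\}$ for every $t\in[s_i+S,s_i+(1+\delta)S]$.

A trajectory that stays near its own past has a short description. If $|U(t)-U_j|\le\ell^{1/4}$, we call $\hat t=\lfloor bt_j\rfloor/b$ a *label* of $t$. Put $\Delta=b/(8Lm)$, so that $e^{L\Delta}=\ell^{-1/8}$. Comparing $U(t+s)$ successively with $\Phi_s(U(t))$, $\Phi_s(U_j)$ and $\Phi_{s+t_j-\hat t}(U(\hat t))$, we obtain

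$$|U(t+s)-\Phi_s(U(\hat t))|\le C\ell^{1/8}+C/b,\qquad0\le s\le\Delta.\tag{8}$$

An interval of length $\mathcal O(b)$ splits into $\mathcal O(m)$ consecutive pieces of length $\Delta$, the last possibly shorter. A *word* for the interval is a list of labels of the left endpoints of these pieces.

LEMMA 3.1. *Let $f\in\mathcal N$ and $U_0\in K\cap X_b$.*

*(a) If $s_i\le2H_b$ and $s_{i+1}>s_i+(1+\delta)S$, then epoch $i$ is captured.*

*(b) If $T\le T_b$ and at most $j$ epochs start before $T$, where $j\ge1$, then the times in $[0,T]$ that are not return times have measure at most $(jb)^{Cm}$.*

*Proof.* A grid time outside the core is not fresh. Its state is therefore within $\ell^{1/2}$ of the state at a grid time at least $\tau_0$ earlier. From a time $t\le3H_b$, pass to the preceding grid time and repeat this move. The core is reached in at most $3H_b/\tau_0$ moves, with total displacement at most

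$$Ch+3H_b\ell^{1/2}/\tau_0\le\ell^{1/4}.$$

Thus $t$ has a label coming from a core time not exceeding $t$. This proves (a).

In (b) there are at most $Cjb^2$ such labels. To each $t\in[t_*+b\tau,T-b\tau]$ assign a word for $[t-b\tau,t+b\tau]$. There are at most $(jb)^{Cm}$ words. It suffices to show that $t$ is a return time whenever some $t'\le t-2$ has the same word. The non-return times with a given word then have diameter at most $2$, and the omitted end intervals have length $\mathcal O(b)$.

For $|i|\le b$, put $p_i=U(t+i\tau)$ and $p'_i=U(t'+i\tau)$. By (8), $p_i-p_i'=o(1)$ uniformly. Decompose vectors at a point $x_i\in\Lambda$ nearest to $p_i$. The coefficient of $f_*(x_i)$ in $\Phi_r(p_i')-p_i$ has $r$-derivative in $[1/2,2]$ for small $|r|$. Hence there is $r_i=o(1)$ such that

$$w_i=\Phi_{r_i}(p_i')-p_i\quad\text{satisfies}\quad w_i^c=0.$$

By (2) and (6),

$$\Phi_{r_i}(p'_{i+1})-p_{i+1}=B_iw_i+\mathcal O(\eta),$$

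where $B_i$ satisfies (4). Taking central components gives $|r_{i+1}-r_i|\le C(\alpha\|w_i\|+\eta)$, with $C$ independent of $\alpha$. Since $\alpha$ is small,

$$|w_{i+1}^\bullet-D(x_i)w_i^\bullet|\le\|w_i\|/10+C\eta,\qquad\bullet=u,s.$$

Use this at index $i-1$ for the stable component and at index $i$ for the unstable one. We get

$$\|w_i\|\le\tfrac12\max(\|w_{i-1}\|,\|w_{i+1}\|)+C\eta,\qquad|i|<b.$$

Iteration gives $\|w_0\|\le C(2^{-b}+\eta)\le C\eta$. Therefore $|U(t)-U(t'+r_0)|\le C\eta\le b\eta$, with a lag between $1$ and $T_b$. $\square$

We next show that bad epochs are exponentially unlikely.

LEMMA 3.2. *There is $c>0$ with the following property. Fix $U_0\in K\cap X_b$, and fix $g\in\mathcal X$ such that $f=g+\omega_b$ lies in $\mathcal N$ for every value of $\omega_b$.*

*(a) For $i\ge1$, the probability that $s_i\le2H_b$ and epoch $i$ is captured is at most $e^{-cb}$.*

*(b) For $1\le i_1<\dots<i_r$, the probability that these $r$ epochs all start by time $2H_b$ and are bad is at most $e^{-crb}$.*

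*Proof. Step 1: an unused coefficient.* Fix a possible path $U_0,\dots,U_k$ for which $s_i=t_k\le2H_b$, with $i\ge1$. Let $e=f_*(U_k)/|f_*(U_k)|$, and let $y$ be a lattice point in (3) nearest to $U_k+5\ell e$.

For $t_k-\tau_0\le t_j\le t_k$, accuracy and (7) give $\langle U_k-U_j,e\rangle\ge0$. Earlier points are at distance at least $\ell^{1/2}$ from $U_k$. So the whole path is at distance at least $4\ell$ from $y$.

By locality, neither the occurrence of this path nor the curve $U$ on $[0,t_k]$ depends on $z=z_{b,y}$. Conditionally on the path and all other coefficients, $z$ is uniform on $[-1,1]^d$, and the badness of every earlier epoch is determined.

We show that, with conditional probability at least $1-e^{-cb}$, epoch $i$ is not captured and has $\varphi$-average at most $a$. This proves (a). Together with Lemma 3.1(a), it proves (b) by induction on $r$.

*Step 2: expansion in the parameter.* Let $f_z$ be the field as a function of $z$, and $u_z$ its exact solution with $u_z(0)=U_k$. On $[0,3S]$ we have $u_z(t)=U(t_k+t)+o(1)$, so $u_z$ stays within $2\rho_0$ of $\Lambda$.

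By (7), $u_z$ passes within $\ell/2$ of $y$ and leaves the ball $|u-y|\le2\ell$ by time $C\ell$. It does not re-enter before time $2\tau_0$. It spends time at most $C\ell$ in this ball during any interval of length $\tau$.

For any fixed $j_0$, it does not re-enter during $[2\tau_0,j_0\tau]$ either. Indeed, re-entry at time $s$ gives $|\Phi_s(U_k)-U_k|\le8\ell$. Applying $\Phi_{-s}$ and (2) yields $|U_k-U(t_k-s)|\le C_{j_0}\ell$, which contradicts freshness.

A *guide* is a sequence $x_0,\dots,x_{p-1}\in\Lambda$. A curve $u$ *follows* it if

$$|u(j\tau+s)-\Phi^*_sx_j|\le10\rho\quad\text{for }j<p,\ 0\le s\le\tau.$$

Let $\bar x\in\Lambda$ be nearest to $U_k$. Let $Z$ be the intersection of $[-1,1]^d$ with a translate of $E^u(\bar x)$. Suppose that $z,z'\in Z$ and that $u_z,u_{z'}$ follow the same guide. With $v=z-z'$, their difference solves

$$w'=G(t)w+A\,\zeta\big((u_{z'}(t)-y)/\ell\big)v,\qquad w(0)=0,$$

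where $G(t)$ is the average of $Df_z$ on the segment joining the two solutions. By variation of constants, the vectors $w_j=w(j\tau)$, $j\ge1$, satisfy

$$w_{j+1}=B_jw_j+e_j,\qquad w_0:=\lambda A\ell v+\mathcal O(A\ell^2|v|).\tag{9}$$

Here $w_0$ accounts for the first crossing, $1/C\le\lambda\le C$, and $B_j$ satisfies (4). Moreover $e_j=0$ for $j<j_0$ and $\|e_j\|\le CA\ell|v|$ for all $j$, with $C$ independent of $j_0$.

Decompose $w_j$ at $x_j$. Since $v\in E^u(\bar x)$ and $\rho$ is small, $\|w_0\|=|w_0^u|\ge A\ell|v|/C$. Fix $j_0$ so large that $\|e_j\|\le\alpha2^j\|w_0\|$ for all $j$. Induction using (i) and (4) gives, along the guide,

$$\|w_j\|=|w_j^u|,\qquad|w_{j+1}^u|\ge2|w_j^u|,\qquad|w_{j+1}^u-D(x_j)w_j^u|\le2\alpha|w_j^u|.\tag{10}$$

Indeed, the unstable component of $w_{j+1}$ has length at least $(10C_0-2\alpha)|w_j^u|$. The other two have length at most $(C_0+2\alpha)|w_j^u|$.

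For $v\in E^u(\bar x)$, the derivative $\partial_zu_z\,v$ solves the same equation with $z'=z$. It therefore satisfies (10) as well.

*Step 3: a volume bound.* Let $Z'\subset Z$ consist of parameters whose solutions follow one guide $x_0,\dots,x_{p-1}$, with $p\ge2$. We may replace $Z'$ by its closure. Let $\pi(z)$ be the unstable component of $u_z((p-1)\tau)$ at $x_{p-1}$. By (10), $\pi$ is injective on $Z'$, and $\pi(Z')$ has bounded diameter.

For derivatives, (10) gives $|w^u_{j+1}|\ge(1-2\alpha)|D(x_j)w_j^u|$. So each step multiplies the Jacobian of $v\mapsto w_j^u$ by at least $e^{-\gamma}J(x_j)$. The initial Jacobian is at least $(A\ell/C)^d=e^{-o(b)}$. The area formula gives

$$\operatorname{vol}Z'\le e^{o(b)+\gamma p}\operatorname{diam}\pi(Z')\prod_{j<p}J(x_j)^{-1},\tag{11}$$

where volume is taken in the slice $Z$.

By (6) and the maximality of $\mathcal E$, each block of $u_z$ of duration $n_0\tau$ stays within $2\rho$ of the orbit of a point of $\mathcal E$. A list of such points for consecutive blocks is an *itinerary*. It defines a guide.

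*Step 4: the average.* Suppose the average of $\varphi(U)$ over the epoch exceeds $a$. By (iii), the guide of an itinerary on $[0,S]$ satisfies $\beta\sum_{j<n}\psi(x_j)\ge-\gamma n$. The sum over itineraries factorizes over blocks. By (5) and (11), the parameters concerned have volume at most

$$e^{o(b)+2\gamma n}\big(e^{-3\gamma n_0}\big)^{n/n_0}=e^{o(b)-\gamma n}.$$

*Step 5: capture.* Let $p$ be the least multiple of $n_0$ with $p\tau\ge S+\Delta$, so that $p=n+o(b)$. If the epoch is captured, the interval $[s_i+S,s_i+(1+\delta)S]$ has a word whose labels are at most $s_i+S$. There are at most $(3bH_b)^{Cm}=e^{o(b)}$ such words.

Fix one word and one itinerary on $[0,p\tau]$, and let $Z'\subset Z$ be the set of parameters having both. For $z,z'\in Z'$, the two solutions are within $4\rho$ of each other on $[0,p\tau]$. We claim that they remain within $5\rho$ on $[0,(1+\delta)S]$. By (8), it suffices to compare the curves $\Phi_s(U(\hat t))$, $0\le s\le\Delta$, for the two parameters.

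- If $\hat t\le s_i$, the point $U(\hat t)$ is the same for both. The two flows differ by at most $CAe^{L\Delta}=o(1)$.
- If $s_i<\hat t\le s_i+S$, the curves agree up to $o(1)$ with $u_z$ and $u_{z'}$ at time $\hat t-s_i+s\le p\tau$. They are therefore within $4\rho+o(1)$.

This proves the claim.

For a given pair $z,z'$, extend the guide to length $p'=\lfloor(1+\delta)n\rfloor$ using points of $\Lambda$ nearest to $u_z(j\tau)$. Both solutions follow the extended guide. The doubling in (10) gives

$$\operatorname{diam}\pi(Z')\le C2^{-(p'-p)}.$$

Summing (11) over words and itineraries, and using (5), bounds the volume of captured parameters by

$$e^{o(b)+2\gamma n-\delta n\log2}\le e^{o(b)-\gamma n}.$$

Finally, integrate the bounds of Steps 4 and 5 over the slices $Z$. Since $n/b$ has a positive limit, the lemma follows. $\square$

We can now prove the main result.

THEOREM 3.3. *Under Assumption 2.1, almost every $f\in\mathcal X$ has the following property. Let $\Lambda$ be a hyperbolic attractor of $f$ with SRB measure $\mu$, let $K$ be a compact subset of its basin, and let $\varphi\colon\mathbb R^d\to[0,1]$ be continuous. There is a sequence $\varepsilon_b\to0$ such that*

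$$|\hat Z-\mu(\varphi)|\le R(T)+T_b/T+\varepsilon_b\tag{12}$$

*for every $U_0\in K\cap X_b$ and every $T=Nh$, $N\ge1$.*

*Proof.* We begin in the local setting above. Let $\mathcal B_b$ be the Borel set of $f\in\mathcal N'$ for which some $U_0\in K\cap X_b$ has at least $r$ bad epochs of positive index starting by time $H_b$.

Fix $f_0$ and condition on all $\omega_{b'}$ with $b'\ne b$. If $f_0+\omega\in\mathcal N'$ for one value of $\omega_b$, then it lies in $\mathcal N$ for all values. Lemma 3.2(b) gives

$$\mathbb P(f_0+\omega\in\mathcal B_b)\le e^{Cb}(H_be^{-cb})^r\le e^{-b}$$

for a sufficiently large constant $r$. By the Borel-Cantelli lemma, $\limsup_b\mathcal B_b$ is negligible. Take $f\in\mathcal N'$ outside this set.

Let $\mathcal R$ be the set of return times. We claim that for large $b$, every $U_0\in K\cap X_b$ has a grid time $t\in[t_*,T_b]$ with

$$\int_0^t\big(\varphi(U(s))-a-\mathbf 1_{\mathcal R}(s)\big)\,ds\le2\delta t.\tag{13}$$

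The integrand is at most $1$, and it is nonpositive at return times.

Put $N_0=b$ and $N_{i+1}=N_i^{m^2}$. For some $i<r$, no bad epoch starting by time $H_b$ has its index in $[N_i,N_{i+1})$. There are two cases.

- Suppose $s_{N_{i+1}}\le T_b$, and take $t=s_{N_{i+1}}\ge N_{i+1}$. By Lemma 3.1(b), the integral over $[0,s_{N_i}]$ is at most $(N_ib)^{Cm}=o(N_{i+1})$. The remaining interval consists of epochs with nonpositive contribution, each followed by a gap of length at most $\delta S$. It contributes at most $\delta t$.
- Otherwise take the last grid time $t\le T_b$. At most $N_r$ epochs start before $t$. By Lemma 3.1(b), the integral is at most $b^{Cm^{2r+1}}$. This is $o(T_b)$, because $m^{2r+1}=o(\log b)$.

This proves (13).

The state $U(t)$ is again in $K\cap X_b$, so the claim applies to the trajectory starting there. Its return times are also return times of the original trajectory. Concatenating the resulting intervals covers $[0,T]$ except for a final piece of length at most $T_b$. The discrete and continuous averages differ by $o(1)$, by uniform continuity of $\varphi$ on bounded sets. Hence

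$$\hat Z\le a+2\delta+R(T)+T_b/T+o(1),\tag{14}$$

uniformly in $U_0$ and $T$.

It remains to remove the localization. Let $K$ range over finite unions of closed rational balls, $a$ and $\delta$ over rationals, and $L$ over integers. Let $\varphi$ range over a countable family that is dense for locally uniform convergence.

For each choice, the admissible fields $f_*$ are covered by their sets $\mathcal N'$. These sets are open in $\{\|f\|_{q+1}<L-1\}$ for the local $C^1$ topology, which is separable and metrizable. Countably many of them therefore suffice. Discard the corresponding negligible sets.

For every remaining $f$, inequality (14) holds for all choices for which $f$ itself is admissible. Every compact subset of a basin is contained in an admissible $K$. Let $a\downarrow\mu(\varphi)$ and $\delta\downarrow0$, and pass to general $\varphi$ by approximation. Applying the result also to $1-\varphi$ gives (12). $\square$

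*Remark 3.4.* The bound holds as $T\to\infty$ at fixed $b$, so it applies to the cycle on which the computed trajectory ends. It assumes no independence or unbiasedness of rounding errors.

**4. Absence of returns.** We now control the term $R(T)$. Write $Y_b(c_*)=2^{-\lfloor c_*b\rfloor}\mathbb Z^d$. For $c_*\le1/2$ and large $b$, the points of this lattice in a fixed bounded set are machine numbers.

THEOREM 4.1. *Under Assumption 2.1, almost every $f\in\mathcal X$ has the following property. For every compact subset $K$ of the basin of a hyperbolic attractor there is $c_*\in(0,1/2]$ such that, for large $b$, no trajectory starting in $K\cap Y_b(c_*)$ has a return time in $[0,H_b]$.*

*Proof.* Use the local setting of Section 3 with $\varphi=0$ and $a=\delta=1$. We first extend Lemma 3.2(a) to epoch $0$, whose starting time need not be fresh. We use a perturbation that approximates a translation of the field.

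Choose distinct indices $k_1,\dots,k_d$ with $|g_{k_i}-\partial_if_*|\le\sigma$ on a ball containing a neighborhood of all trajectories from $K$. Condition on every coefficient except the $z'_{b,k_i}$, and put $\xi_i=Aa_{k_i}z'_{b,k_i}$. The vector $\xi$ has density $\mathcal O(A^{-d})=e^{o(b)}$. The field has the form $\tilde g+Q\xi$, where $Q$ is the matrix with columns $g_{k_i}$.

Let $u_\xi$ be the exact solution with $u_\xi(-t_*)=U_0$. For $v=\xi-\xi'$, the function $w=u_\xi-u_{\xi'}+v$ satisfies

$$w'=G(t)w+\big(Q(u_{\xi'})-G(t)\big)v,\qquad w(-t_*)=v,$$

with $G$ defined as in Step 2. The matrix $Q(u_{\xi'})-G$ is bounded independently of $\sigma$. On each bounded time interval it is $\mathcal O(\sigma)+o(1)$, because $u_\xi-u_{\xi'}=\mathcal O(A)$ there.

Put $W=D\Phi^*_{t_*}(U_0)$ and $w_j=w(j\tau)$. For solutions following a common guide we obtain the recursion in (9), now with

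$$w_0=Wv+\mathcal O(\sigma|v|),\qquad\|e_j\|\le C|v|,\qquad\|e_j\|\le C_{j_0}\sigma|v|\ \text{ for }j<j_0.$$

Let $\bar x\in\Lambda$ be nearest to $\Phi^*_{t_*}(U_0)$, and take slices parallel to $W^{-1}E^u(\bar x)$. Both $W$ and $W^{-1}$ are bounded uniformly over $K$. Choosing $j_0$ large and then $\sigma$ small gives

$$\|w_0\|=|w_0^u|\ge|v|/C,\qquad\|e_j\|\le\alpha2^j\|w_0\|.$$

Hence (10) holds for differences and derivatives of $u_\xi(j\tau)+\xi$.

Steps 3 and 5 of Lemma 3.2 now apply to these maps. The only change in Step 5 is that, for a label $\hat t\le t_*$, the point $U(\hat t)$ varies with $\xi$ by $\mathcal O(A+\eta)$. After multiplication by $e^{L\Delta}$ this is still $o(1)$. Thus epoch $0$ is captured with probability at most $e^{-cb}$.

Set $c_*=\min(1/2,c/d)$. The probability that some trajectory from $K\cap Y_b(c_*)$ has a captured epoch starting by time $2H_b$ is at most

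$$C2^{cb}H_be^{-cb},$$

which is summable in $b$. The conditioning and countable covering in the proof of Theorem 3.3 exclude this event for almost every $f$ and all large $b$.

Finally, consider a trajectory with no such captured epoch. By Lemma 3.1(a), $s_{i+1}\le s_i+2S$ as long as $s_i\le2H_b$. Suppose that $t\le H_b$ is a return time with lag $\lambda\ge1$. By (2),

$$|U(t')-U(t'-\lambda)|\le Cb\eta e^{3LS},\qquad t\le t'\le t+3S.\tag{15}$$

Let $i$ be the first index with $s_i+S\ge t$. Then $s_i\le2H_b$ and $[s_i+S,s_i+2S]\subset[t,t+3S]$. From any time in this interval, at most $S+1$ applications of (15) lead to a time not exceeding $s_i+S$. The total displacement, including passage to the preceding grid time, is exponentially small in $b$ and hence below $\ell^{1/4}$. So epoch $i$ is captured, a contradiction. $\square$

For these initial values, $\hat Z\to\mu(\varphi)$ whenever $T/T_b\to\infty$ and $T\le H_b$. A deterministic restart removes the upper limit on $T$.

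COROLLARY 4.2. *For almost every $f$, and for $\Lambda,K,\varphi$ as in Theorem 3.3, there are $c_*>0$, independent of $\varphi$, and $\varepsilon_b\to0$ with the following property. Let $T_r\in[T_b,H_b]$ be a multiple of $h$. Run the method of Assumption 2.1, rounding the state to a nearest point of $Y_b(c_*)$ at times $0,T_r,2T_r,\dots$. Then, for every initial value in $K$ and every $T=Nh$,*

$$|\hat Z-\mu(\varphi)|\le T_b/T_r+T_b/T+\varepsilon_b.\tag{16}$$

*The same holds with any smaller positive $c_*$.*

*Proof.* Apply Theorems 3.3 and 4.1 to a compact neighborhood $K'$ of $K\cup\Lambda$ in the basin. By the trapping argument in (v), every restart lies in $K'$ for large $b$. Each of the $\lceil T/T_r\rceil$ segments therefore has no return time. Multiply (12) by the length of each segment and sum. Decreasing $c_*$ replaces the lattice by a sublattice. $\square$

**5. Bayesian inference from time averages.** Let $\theta$ range over a Borel set $\Omega$ of a Euclidean space, with prior $\mathcal Q$, and let $\theta\mapsto f_\theta\in\mathcal X$ be continuous. Fix $u_0$ with dyadic rational entries. Assume that, for all $\theta$ and all values of $\omega$, the point $u_0$ lies in the basin of a hyperbolic attractor of $f_\theta+\omega$, with SRB measure $\mu_\theta$.

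Let $\varphi$ now be bounded, continuous and vector valued. We observe its long-time average with Gaussian noise of positive definite covariance $\Gamma$. For data $\mathcal Y$, the posterior is

$$\Pi(d\theta)\propto\exp\Big(-\tfrac12|\Gamma^{-1/2}(\mathcal Y-\mu_\theta(\varphi))|^2\Big)\mathcal Q(d\theta).$$

Define $\hat\Pi_b$ by replacing $\mu_\theta(\varphi)$ with the average $\hat Z(\theta)$ along one floating-point trajectory of $f_\theta+\omega$, started at $u_0$ and of length $T=T(b)$.

THEOREM 5.1. *Under these assumptions and Assumption 2.1, suppose that $T/T_b\to\infty$ and $T\le H_b$. Then, for almost every $\omega$ and every $\mathcal Y$, the Hellinger distance $d_{\mathrm{Hell}}(\Pi,\hat\Pi_b)$ tends to zero.*

*Proof.* By Fubini's theorem, for almost every $\omega$, Theorems 3.3 and 4.1 apply to $f_\theta+\omega$ for $\mathcal Q$-almost every $\theta$. For every $c_*>0$, the point $u_0$ belongs to $Y_b(c_*)$ once $b$ is large. Hence $\hat Z(\theta)\to\mu_\theta(\varphi)$ for $\mathcal Q$-almost every $\theta$.

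The likelihoods take values in $(0,1]$. Dominated convergence shows that they converge in $L^1(\mathcal Q)$ and that the normalizing constants converge to a positive limit. The posteriors therefore converge in total variation, and so in Hellinger distance. $\square$

**6. Conclusion.** For almost every smooth ODE, one deterministically rounded trajectory estimates the SRB measure of a hyperbolic attractor over arbitrarily long times. As the precision grows and $T/T_b\to\infty$, the only error that can remain is the fraction of time spent retracing the recent path. Occasional restarts at lower precision eliminate this error.

We have not proved that $R(T)$ stays small beyond time $H_b$ without restarts. The results also give no rate for $\varepsilon_b$, do not certify an individual vector field, and do not cover attractors containing equilibria, such as the Lorenz attractor.
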